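# POWER SUMS AND DISCRIMINABILITY IN SYMMETRY NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper gives a short algebraic proof of Shawe-Taylor's theorem that a Symmetry Network fails to distinguish two binary inputs exactly when a symmetry of its dismembered network carries one to the other. The weights are kept as indeterminates. The Taylor series of a sum of activations then displays the power sums of the signals entering those nodes, and Newton's identities recover the signals one by one. No separating weights have to be constructed. The argument does not use analyticity, so the theorem extends to smooth non-polynomial activation functions and to polynomials of sufficiently high degree.

**Key words.** feedforward neural network, Symmetry Network, discriminability, dismembered network, power sum, formal power series.

**AMS subject classifications.** 68T07, 05C60, 05E05, 20B25.

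**Abbreviated title.** Power Sums and Discriminability.

## 1 Introduction

In his study of feedforward networks whose weights are shared according to a group of symmetries, Shawe-Taylor [9] determines which inputs such a network can tell apart. He unfolds the network into a tree, called its dismemberment. His main result [9, Theorem 6.2] is that, for suitable analytic activation functions, two binary inputs always give the same output if and only if a symmetry of this tree maps one to the other. The 'if' part is routine. The difficulty in the 'only if' part is that a node sees only sums of the activations below it, and the individual terms must be recovered from these sums.

The original proof does this by constructing weights for which no accidental coincidence between sums occurs. It truncates the network and strengthens the statement to a class of real valued inputs. It then chooses weights of rapidly increasing size, perturbs them along a polynomial curve, and avoids the zeros of a family of analytic functions.

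The same difficulty reappeared in the comparison of message passing networks with the Weisfeiler–Leman test [7, 10]. Amir *et al.* [1] overcame it for one neuron per vertex and any non-polynomial analytic activation, using universal approximation and their finite witness theorem. The simplest argument of this kind known to us is that of Bravo, Kozachinskiy and Rojas [2]. They also construct weights layer by layer, keeping the distinct activations linearly independent over the rationals. Each step needs net inputs with distinct non-zero absolute values, a limiting argument to show that certain analytic functions are non-zero, and a countability argument to avoid all their zeros. Khalife and Basu [3] obtain such independence from transcendence theory at depth two, and Kojelis and Lutz [4] do so at every depth assuming Schanuel's conjecture. For layered equivariant networks Pacini *et al.* [8] describe indistinguishable inputs by a recursion from the output downwards, which rests on a result about linear functional equations (see also Section 4).

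Our approach is to leave the weights as indeterminates. If $f(\theta+y)$ has Taylor series $\sum_k a_ky^k$, then

$$f(\theta+y_1)+\cdots+f(\theta+y_n)\quad\text{has Taylor series}\quad \sum_k a_k\,(y_1^k+\cdots+y_n^k).$$

Power sums determine $y_1,\ldots,y_n$ up to order, and this remains true when the $y_r$ are themselves power series in the weights. One induction on the level then proves the theorem. It needs no generic choice of weights, no independence condition carried through the induction, and no property of analytic functions.

Two ingredients are borrowed. Encoding a multiset by its power sums is classical, and Zaheer *et al.* [11] and Maron *et al.* [6] use it in networks with a separate coordinate for each power. Derivatives at zero weight are written as sums of powers of real numbers in the proof of the independence lemma of [2]. What we add is to take the power sums in the ring of formal power series in the weights, where they yield the required matching of nodes directly. The proof uses no result from the papers above.

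## 2 Notation and Definitions

We recall the setting of [9]. A *network* $\mathcal N$ is a finite acyclic directed graph, whose edges are called connections. It has input nodes, computational nodes and a threshold node. One computational node $\kappa$ is the output. Only computational nodes receive connections, and each receives one from the threshold node. Unless we say otherwise, 'node' will exclude the threshold node. The *level* of a node is the length of a longest directed path ending at it, so the input nodes are those of level 0.

An *automorphism* is a permutation of all the nodes which fixes $\kappa$ and the threshold node, and preserves the set of input nodes and the set of connections. A *Symmetry Network* $(\mathcal N,\Gamma)$ is a network with a group $\Gamma$ of automorphisms. The orbits of $\Gamma$ on connections are the *weight classes*, and an assignment of real weights is *allowable* if it is constant on each class.

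Let $W_1,\ldots,W_K$ be the classes of non-threshold connections, and put

$$J_{v,c}=\{j \mid (j,v)\in W_c\}.$$

Throughout, $d\ge 1$ is an integer with $|J_{v,c}|\le d$ for all $v$ and $c$. We need two immediate properties of the orbits of $\Gamma$ on nodes.

(i) The connections of a class all start in one orbit and all end in one orbit. The nodes of an orbit all have the same level.

(ii) If $u$ and $v$ lie in one orbit then $|J_{u,c}|=|J_{v,c}|$, since $\gamma J_{u,c}=J_{\gamma u,c}$ for $\gamma\in\Gamma$.

An allowable assignment amounts to a free choice of a weight $w_c$ for each class $W_c$ and of thresholds $\tau_v$ which are constant on orbits. An *input* $\mathbf i$ gives each input node $v$ an activation $o_v=\mathbf i(v)$. Given an activation function $f:\mathbb R\to\mathbb R$, a computational node has activation

$$o_v=f\Big(\tau_v+\sum_{c=1}^K w_c\sum_{j\in J_{v,c}}o_j\Big).\tag{1}$$

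We write $\mathbf i_1\cong_{\mathcal N}\mathbf i_2$ if the two inputs give the same value of $o_\kappa$ under every allowable assignment.

The *dismembered network* $\mathcal N'$ has a threshold node, and one node for each path $(v_1,\ldots,v_m=\kappa)$ of $\mathcal N$ which avoids the threshold node. For $m>1$ this path is connected to $(v_2,\ldots,v_m)$, and the connection inherits the class of $(v_1,v_2)$. If $v_1$ is computational, the path has a threshold connection in the class of that of $v_1$. Otherwise the path is an input node, and the *dismembered input* $\mathbf i'$ gives it the value $\mathbf i(v_1)$. The output node is $(\kappa)$. The group $\Gamma'$ consists of all automorphisms of $\mathcal N'$ which preserve each inherited class. It acts on inputs by $\mathbf i'^{\phi}(p)=\mathbf i'(\phi^{-1}p)$.

It is convenient to describe these symmetries one node at a time. The paths ending at any node $v$ form in the same way a tree $T(v,\mathbf i)$ rooted at $(v)$. We mark its edges with their classes and its input paths with their values. Given inputs $\mathbf i_1$ and $\mathbf i_2$, we say that $u$ *matches* $v$ if they lie in one orbit and $T(u,\mathbf i_1)$ is isomorphic to $T(v,\mathbf i_2)$ as a marked rooted tree. The branches at the root of $T(v,\mathbf i)$ are copies of the trees $T(j,\mathbf i)$ with $j\in J_{v,c}$. For $u$ and $v$ in one orbit we therefore have the following rule.

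(iii) If $u$ and $v$ are input nodes, $u$ matches $v$ iff $\mathbf i_1(u)=\mathbf i_2(v)$. If they are computational, $u$ matches $v$ iff for each $c$ there is a bijection $J_{u,c}\to J_{v,c}$ under which every node matches its image.

Finally, *$\kappa$ matches $\kappa$ iff $\mathbf i_1'^{\phi}=\mathbf i_2'$ for some $\phi\in\Gamma'$*. Indeed $T(\kappa,\mathbf i)$ is just $\mathcal N'$, marked with $\mathbf i'$, with its threshold node removed. An isomorphism of the marked trees preserves threshold classes automatically, because it fixes the root and, by (i), the class of the edge leaving any other path determines the orbit of that path's first node.

## 3 Discriminability from Power Sums

We begin with the classical fact about power sums.

**Proposition 3.1** *Let $y_1,\ldots,y_n$ and $z_1,\ldots,z_n$ lie in an integral domain containing the rationals. If $\sum_r y_r^k=\sum_r z_r^k$ for $k=1,\ldots,n$, then the two lists agree up to order.*

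**Proof:** Newton's identities [5, Section I.2],

$$k\,e_k=\sum_{i=1}^k(-1)^{i-1}e_{k-i}\,p_i,\qquad e_0=1,$$

determine the elementary symmetric functions $e_1,\ldots,e_n$ from the power sums $p_1,\ldots,p_n$. Hence $\prod_r(t-y_r)=\prod_r(t-z_r)$ as polynomials in $t$. Putting $t=y_1$ shows that $y_1$ equals some $z_r$. Cancel this factor and repeat. ∎

In [9] the function $f$ is assumed to be analytic and to *differentiate positive polynomials*. This means that $f(q_1(x)),\ldots,f(q_n(x))$ are linearly independent whenever the polynomials $q_i$ and their pairwise differences are non-constant, and no $q_i$ has a negative coefficient in positive degree.

We need much less. Call $f$ *non-degenerate to order $d$* if it is infinitely differentiable near some point $\theta$ at which the Taylor coefficients $a_k=f^{(k)}(\theta)/k!$ are non-zero for $k=1,\ldots,d$.

**Proposition 3.2** *Suppose that on some open interval $f$ is infinitely differentiable and is not a polynomial of degree less than $d$. Then $f$ is non-degenerate to order $d$. In particular this holds for every analytic function which differentiates positive polynomials.*

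**Proof:** Take a subinterval on which $f^{(d)}$ has no zero. By Rolle's theorem $f',\ldots,f^{(d-1)}$ have only finitely many zeros there, and any other point serves as $\theta$. If $f$ differentiates positive polynomials, then $f(x),f(2x),\ldots,f((d+1)x)$ are linearly independent. They cannot all lie in the $d$-dimensional space of polynomials of degree less than $d$, so $f$ is not such a polynomial. ∎

By Proposition 3.2 the following result contains Theorem 6.2 of [9] in full, including networks whose connections skip levels.

**Theorem 3.1** *Let $(\mathcal N,\Gamma)$ be a Symmetry Network with one output node, whose activation function is non-degenerate to order $d$. Two $0,1$ valued inputs satisfy $\mathbf i_1\cong_{\mathcal N}\mathbf i_2$ if and only if $\mathbf i_1'^{\phi}=\mathbf i_2'$ for some $\phi\in\Gamma'$.*

**Proof:** ($\Leftarrow$) Fix an allowable assignment. By (1), (iii) and induction on the level, if $u$ matches $v$ then the activation of $u$ under $\mathbf i_1$ equals that of $v$ under $\mathbf i_2$. Take $u=v=\kappa$.

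($\Rightarrow$) Set every threshold equal to $\theta$. At $w_1=\cdots=w_K=0$ the argument of $f$ in (1) is always $\theta$, so each activation is an infinitely differentiable function of the weights near the origin. Let $A_v$ and $B_v$ be the Taylor series at the origin of $o_v$ under $\mathbf i_1$ and $\mathbf i_2$ respectively. We regard them as elements of the integral domain $\mathbb R[[w_1,\ldots,w_K]]$ of formal power series, so convergence plays no part. For computational $v$, substitution in (1) gives

$$
\begin{aligned}
A_v&=\sum_{k\ge0}a_kY_v^k, &\qquad Y_v&=\sum_c w_c\sum_{j\in J_{v,c}}A_j,\\
B_v&=\sum_{k\ge0}a_kZ_v^k, &\qquad Z_v&=\sum_c w_c\sum_{j\in J_{v,c}}B_j.
\end{aligned}\tag{2}
$$

Since $\mathbf i_1\cong_{\mathcal N}\mathbf i_2$ we have $A_\kappa=B_\kappa$. It is therefore enough to prove the following claim and apply it with $U=V=\{\kappa\}$.

*If $U$ and $V$ are subsets of one orbit with $|U|=|V|\le d$ and*

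$$\sum_{u\in U}A_u=\sum_{v\in V}B_v,\tag{3}$$

*then there is a bijection $\pi:U\to V$ such that every $u$ matches $\pi(u)$.*

We use induction on the level of the orbit. At level 0, equation (3) says that $\mathbf i_1$ has as many ones on $U$ as $\mathbf i_2$ has on $V$. Pair ones with ones and zeros with zeros.

At a higher level, call the variable $w_c$ *incoming* if the class $W_c$ ends in the given orbit. For a node of this orbit, only incoming variables have non-empty inner sums in (2). The series $A_j$ and $B_j$ in those sums contain no incoming variable, because $j$ has lower level. Hence $Y_u^k$ and $Z_v^k$ are homogeneous of degree $k$ in the incoming variables. Taking the part of (3) of that degree and dividing by $a_k$, we obtain

$$\sum_{u\in U}Y_u^k=\sum_{v\in V}Z_v^k,\qquad k=1,\ldots,d.$$

By Proposition 3.1 there is a bijection $\pi:U\to V$ with $Y_u=Z_{\pi(u)}$ for all $u$. Comparing the coefficients of each incoming $w_c$ gives

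$$\sum_{j\in J_{u,c}}A_j=\sum_{j\in J_{\pi(u),c}}B_j.$$

By (i) and (ii) this is an instance of (3) in an orbit of lower level. The induction hypothesis supplies the bijections required in (iii), and so $u$ matches $\pi(u)$. ∎

The restriction to $0,1$ values was used only at level 0, which the argument reaches only with sets of the form $J_{u,c}$ and $J_{v,c}$. The proof thus applies to any pair of real inputs for which equal sums over two such sets force equal multisets of values. This is the wider class treated inside the proof in [9].

The constructive proofs also provide one weight assignment which makes all the distinctions at once. Here that follows afterwards.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, a single allowable assignment gives different outputs to every pair of $0,1$ valued inputs with $\mathbf i_1\not\cong_{\mathcal N}\mathbf i_2$.*

**Proof:** For each of the finitely many such pairs $\kappa$ does not match $\kappa$, so $A_\kappa-B_\kappa\ne0$ by the claim. The product of these series is non-zero. It is the Taylor series of the product of the output differences, which therefore does not vanish identically. ∎

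## 4 Application

We now consider the choice of activation function. The 'if' part of Theorem 3.1 used nothing about $f$, so no activation function can distinguish inputs related by $\Gamma'$. Together with Proposition 3.2 this gives the following.

**Corollary 4.1** *On $0,1$ valued inputs, a Symmetry Network attains its greatest possible discriminating power whenever $f$ is infinitely differentiable and non-polynomial on some open interval, and whenever $f$ is a polynomial of degree at least $d$.*

This covers the sigmoid, exponential and Gaussian functions without the separate independence proofs given for them in [9]. It also covers functions outside the scope of that paper, such as $x^d$ and the exponential linear unit. Pacini *et al.* [8] raise the question of which polynomial degrees give maximal separation. For Symmetry Networks on binary inputs the corollary supplies a sufficient degree.

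Continuity cannot replace differentiability in the corollary. The next example builds on the observation of Amir *et al.* [1] that, within one linear piece of an activation function, multisets of equal size and equal mean give the same sum.

**Example 4.1** *Take a tree-shaped network whose output is fed by two nodes, each fed by four first-layer nodes, each of which is fed by four input nodes. Let $\Gamma$ be its full automorphism group, so that each layer has one weight and one threshold. Describe an input by the number of ones seen by each first-layer node, grouped according to the second-layer node, and consider*

$$\mathbf i_1:\ (0,2,2,4),\ (1,1,3,3),\qquad\qquad \mathbf i_2:\ (0,2,3,3),\ (1,1,2,4).$$

This network is its own dismemberment. No symmetry relates the two inputs, since 0 and 4 share a group only in the first.

Now let $f(x)=\max(0,x)$, and let $g(s)=f(\tau+ws)$ be the activation of a first-layer node which sees $s$ ones. The function $g$ has at most one corner, so it is affine on $[0,2]$ or on $[2,4]$. Thus

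$$g(0)+g(2)=2g(1)\qquad\text{or}\qquad g(2)+g(4)=2g(3).$$

In either case the second layer receives the same unordered pair of sums under both inputs, and so $\mathbf i_1\cong_{\mathcal N}\mathbf i_2$. With the sigmoid, Theorem 3.1 shows that the inputs can be distinguished. The example therefore appears to conflict with [8, Theorem 2], which states that all continuous non-polynomial activations have the same separation power in a fixed architecture.

## 5 Conclusions

We have proved Shawe-Taylor's characterisation of discriminability by reading the dismembered network off the Taylor series of the output. Comparing coefficients separates the weight classes entering a node, and Newton's identities separate the nodes within a class. Apart from being smooth near one point, the activation function enters only through $d$ non-zero Taylor coefficients.

Two questions are left open here. We have not determined the least polynomial degree which suffices for all networks with a given $d$. Nor have we determined which continuous functions satisfy the conclusion of Theorem 3.1 for all networks. Corollary 4.1 gives a large class which do, and Example 4.1 gives a non-polynomial function which does not.
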